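# A Short Proof of the Sampling Guarantee for Equitable Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Xu (2022) studied how to allocate scarce resources online so that every demographic group is served in proportion to a preset target. Their main theorem says that sampling from a linear program (LP) is $g(1,\underline b)$-competitive, where $\underline b$ is the smallest capacity and $g(1,\underline b)\ge\max(1-1/e,\,1-1/\sqrt{2\pi\underline b})$. We prove this theorem, for the same algorithm and with the same constants, from one telescoping sum. The sum shows that a supplier turns away a fraction of its requests no larger than the probability that its demand exactly equals its capacity. The proof needs no integration over time, no comparison of Poisson processes, and no imported monotonicity lemma. We also give short proofs of their other two theorems.

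## 1 Introduction

A public agency that distributes a scarce good, such as a vaccine, must answer requests as they come. It may also want each demographic group to receive a prescribed share, even when some groups are underrepresented among the requesters. Xu and Xu (2022) formalized this task as *Equity Promotion in Online Resource Allocation* and analyzed two sampling policies for it. This paper simplifies that analysis. The model has three parts, all known to the policy in advance.

**Graph.** A finite bipartite graph $(I,J,E)$ joins supply agents $i\in I$ to the demand types $j\in J$ that they can serve. Agent $i$ has an integer capacity $b_i\ge1$, and $\underline b=\min_i b_i$. A nonempty family $\mathcal G$ of subsets of $J$, which may overlap, lists the protected groups.

**Arrival process.** The types arrive during $[0,1]$ as independent Poisson processes with constant rates $\lambda_j>0$. Put $\lambda=\sum_j\lambda_j$. On arrival, a requester is either assigned to a neighbor with spare capacity or rejected, and the decision is final.

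**Equity metric.** Group $h\in\mathcal G$ has a target $\mu_h\in(0,1)$. Let $X_{ij}$ count the requesters of type $j$ served by $i$. The objective is the *absolute-serving ratio*

$$\mathrm{ASR}=\min_{h\in\mathcal G}\ \frac{1}{\lambda\mu_h}\sum_{j\in h}\sum_i\mathbb E[X_{ij}].$$

**Other related works.** The closest proofs are those of Xu and Xu (2022) and, for targets proportional to the arrival rates, Ma, Xu, and Xu (2020). The former has five steps after the LP bound:

1. Compare the requests at each supply agent with a Poisson process running at full load.
2. Integrate over time the probability that capacity remains.
3. Recognize the integral as a truncated Poisson mean.
4. Pass from $b_i$ to $\underline b$ by a monotonicity property cited from Ma, Simchi-Levi, and Zhao (2021).
5. Evaluate the truncated mean at full load and estimate it.

We carry out the summation of step 5 at the *actual* load, where it becomes an inequality in the right direction. Together with the fact that request types are i.i.d., this makes steps 1–3 unnecessary. Step 4 and the bound $1-1/e$ then come from a single chain of inequalities.

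The ingredients are classical. The telescoping sum is the Poisson case of de Moivre's identity for the mean absolute deviation; see Diaconis and Zabell (1991). The use of i.i.d. types appears, for a single supply agent, in Proposition 1 of Ma, Xu, and Xu (2020). The constant $1-e^{-b}b^b/b!$ is familiar from pricing (Gallego and van Ryzin 1994; Yan 2011). Arnosti and Ma (2022) and Dughmi, Livanos, and Nuti (2026) obtain it for Bernoulli requests in random order, a harder setting that takes longer arguments. Averbakh et al. (2026) use rotational symmetry to obtain $1-1/e$ at full load for multi-unit requests, a bound that does not improve with capacity.

### 1.1 Preliminaries and main contributions

**Competitive ratio.** Let $\mathrm{OPT}$ be the best ASR of a possibly randomized policy that sees all arrivals beforehand. An online policy is *$\rho$-competitive* if its ASR is at least $\rho\cdot\mathrm{OPT}$ on every instance.

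**Standard facts.** The main theorem uses two textbook results.

- *Poisson splitting and merging* (Kingman 1993). Keep each arrival independently, with a probability depending only on its type. Suppose the kept arrivals of type $j$ have rate $y_j$, and $y=\sum_jy_j>0$. Then the number kept is $\mathrm{Pois}(y)$. Given this number, the kept types, listed in order of arrival, are i.i.d. and equal $j$ with probability $y_j/y$.
- *Stirling's inequality* (Robbins 1955). For every integer $c\ge1$, $c!\ge\sqrt{2\pi c}\,(c/e)^c$.

**Main contributions.** Write

$$g(s,b)=\frac{\mathbb E[\min(\mathrm{Pois}(b/s),b)]}{b},\qquad p_k(x)=\frac{e^{-x}x^k}{k!}.$$

The next lemma contains all the computation needed for the main theorem.

**Lemma 1.** *Let $1\le c\le b$ be integers, let $0<x\le b$, and let $N\sim\mathrm{Pois}(x)$. Then*

*(P1) $\mathbb E[\min(N,b)]\ge x\,g(1,c)$;*

*(P2) $g(1,c)=1-p_c(c)\ge\max(1-1/e,\ 1-1/\sqrt{2\pi c})$.*

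*Proof.* Since $x\le b$ and $k\,p_k(x)=x\,p_{k-1}(x)$,

$$
\begin{aligned}
x-\mathbb E[\min(N,b)]&=\sum_{k>b}(k-b)\,p_k(x)\le\sum_{k>b}(k-x)\,p_k(x)\\
&=x\sum_{k>b}\big(p_{k-1}(x)-p_k(x)\big)=x\,p_b(x).
\end{aligned}\tag{1}
$$

For $k\ge1$, the function $p_k$ is largest at $k$, since its logarithmic derivative is $k/x-1$. Also $p_k(k)=p_{k-1}(k)$. Hence

$$p_b(x)\le p_b(b)=p_{b-1}(b)\le p_{b-1}(b-1)\le\dots\le p_c(c)\le\dots\le p_1(1)=1/e.\tag{2}$$

For $x=b=c$, (1) is an equality, so $g(1,c)=1-p_c(c)$. Now (P1) follows from (1) and (2), and (P2) follows from (2) and Stirling's inequality. ∎

The three theorems below are due to Xu and Xu (2022). The first is their main result, and it allows arbitrary groups.

**Theorem 1.** *The LP-based sampling policy SAMP (Algorithm 1) has competitive ratio at least*

$$g(1,\underline b)\ge\max\big(1-1/e,\ 1-1/\sqrt{2\pi\underline b}\big).$$

The second concerns *homogeneous groups*. Here the groups are the singletons $\{j\}$, and, as in the original, the targets satisfy $\sum_j\mu_j\ge1$. Put $\kappa_j=\lambda_j/(\lambda\mu_j)$ and $\underline\kappa=\min_j\kappa_j$. Let $s^*$ be the value of LP (3) below. We assume $s^*>0$ throughout, since otherwise $\mathrm{OPT}=0$ by Lemma 2.

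**Theorem 2.** *For homogeneous groups, SAMP-S (Algorithm 2) has competitive ratio at least $\underline\kappa\,g(s^*,\underline b)$.*

**Theorem 3.** *The ratios in Theorems 1 and 2 are tight for SAMP and SAMP-S, for every $\underline b\ge1$ and all $0<s^*\le\underline\kappa\le1$. Moreover, no online policy has competitive ratio above $\sqrt3-1$, even for homogeneous groups.*

**Remarks.** Lemma 1 and Section 2 form the entire proof of Theorem 1. Section 3 proves Theorem 2, and the appendix proves Theorem 3. The original paper shows tightness at $\underline b=s^*=\underline\kappa=1$; the extension to all parameter values needs only a rescaling of its example.

## 2 The general case: sampling from the LP

The benchmark LP has a variable $x_{ij}\ge0$ for each edge, with $x_{ij}=0$ off $E$, and a variable $s\ge0$:

$$
\begin{aligned}
\max\ \ &s\\
\text{subject to}\ \ &\textstyle\sum_i x_{ij}\le\lambda_j&&(j\in J),\\
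&\textstyle\sum_{j\in h}\sum_i x_{ij}\ge s\lambda\mu_h&&(h\in\mathcal G),\\
&x_i:=\textstyle\sum_j x_{ij}\le b_i&&(i\in I).
\end{aligned}\tag{3}
$$

**Lemma 2.** $\mathrm{OPT}\le s^*$.

*Proof.* No policy serves more requesters of a type than arrive, or exceeds a capacity. So for any policy, clairvoyant or not, $x_{ij}=\mathbb E[X_{ij}]$ and $s=\mathrm{ASR}$ are feasible. ∎

> **Algorithm 1 (SAMP).** Compute an optimal solution $\{x_{ij}\}$ of (3). Independently send each requester of type $j$ to $i$ with probability $x_{ij}/\lambda_j$, and reject it with the remaining probability. Agent $i$ serves the first $b_i$ requesters sent to it and rejects the rest.

The first constraint of (3) ensures that these probabilities sum to at most one.

*Proof of the main Theorem 1.* Fix $i$ with $x_i>0$. By splitting and merging, the number $N$ of requesters sent to $i$ is $\mathrm{Pois}(x_i)$. Given $N$, each of the first $\min(N,b_i)$ has type $j$ with probability $x_{ij}/x_i$. Since $x_i\le b_i$ and $\underline b\le b_i$, (P1) gives

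$$\mathbb E[X_{ij}]=\frac{x_{ij}}{x_i}\,\mathbb E[\min(N,b_i)]\ \ge\ g(1,\underline b)\,x_{ij}.\tag{4}$$

Sum over all $i$ with $x_i>0$ and all $j\in h$. By the second constraint of (3), group $h$ receives at least $g(1,\underline b)\,s^*\lambda\mu_h$ in expectation. Thus $\mathrm{ASR}\ge g(1,\underline b)\,\mathrm{OPT}$ by Lemma 2. The numerical bounds are (P2). ∎

## 3 The special case of homogeneous groups

Take an optimal solution of (3), and scale down the variables of each type until $\sum_ix_{ij}=s^*\lambda\mu_j$. The first constraint then gives $s^*\le\underline\kappa$. Also $\underline\kappa\le1$, because $\underline\kappa\sum_j\mu_j\le\sum_j\lambda_j/\lambda=1$.

> **Algorithm 2 (SAMP-S).** With this solution, run Algorithm 1 using the probabilities $x_{ij}/\big(s^*\max(\lambda_j,\lambda\mu_j)\big)$.

This formula combines the two branches of the original algorithm. For each $j$, the probabilities sum to $\min(1,1/\kappa_j)\le1$.

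The load on a supply agent may now exceed its capacity, so Lemma 1 no longer applies. For real $y,b>0$, define the served fraction

$$f(y,b)=\frac{\mathbb E[\min(\mathrm{Pois}(y),b)]}{y},\qquad\text{so that}\qquad f(b/s,b)=s\,g(s,b).$$

One thinning argument, of a standard kind, gives both comparisons that we need.

**Lemma 3.** *For $y>0$, an integer $b\ge1$, and $0<\theta\le1$,*

$$f(\theta y,\theta b)\le f(y,b)\le f(\theta y,b).$$

*Proof.* Line up $N\sim\mathrm{Pois}(y)$ items and keep each independently with probability $\theta$. The number kept is $M\sim\mathrm{Pois}(\theta y)$, and

$$\mathbb E[\min(M,\theta b)\mid N]\ \le\ \theta\min(N,b)\ \le\ \mathbb E[\min(M,b)\mid N].$$

The left inequality holds because $\mathbb E[M\mid N]=\theta N$. For the right one, the middle term is the conditional mean of the number kept among the first $\min(N,b)$ items, and that number is at most $\min(M,b)$. Take expectations and divide by $\theta y$. ∎

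*Proof of Theorem 2.* Type $j$ is sent to $i$ at rate $y_{ij}=\min(\kappa_j,1)\,x_{ij}/s^*$. Hence $y_{ij}\ge\underline\kappa\,x_{ij}/s^*$ and $y_i:=\sum_jy_{ij}\le b_i/s^*$. For $y_i>0$, the argument for the equality in (4), followed by the right and then the left inequality of Lemma 3, gives

$$
\mathbb E[X_{ij}]=y_{ij}\,f(y_i,b_i)\ \ge\ y_{ij}\,f(b_i/s^*,b_i)\ \ge\ y_{ij}\,f(\underline b/s^*,\underline b)\ \ge\ \underline\kappa\,g(s^*,\underline b)\,x_{ij}.\tag{5}
$$

Sum over $i$ and apply Lemma 2. ∎

## 4 Conclusion and future directions

Under SAMP, a supply agent with load $x\le b$ loses at most a fraction $\Pr[\mathrm{Pois}(x)=b]$ of each type sent to it. The main theorem follows by bounding this one probability. Our arguments leave the gap between $1-1/e$ and $\sqrt3-1$ unchanged, and Theorem 3 shows that any improvement of the lower end requires a different policy.

## Appendix: Proof of Theorem 3

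For $b=s=\kappa=1$, the following instance is that of Ma, Xu, and Xu (2020), which Xu and Xu (2022) also use.

**Example 1.** Fix an integer $b\ge1$ and reals $0<s\le\kappa\le1$, and let $n\ge2$. There are $n$ supply agents of capacity $b$, and the groups are homogeneous.

- Each *rare* type $j\in\{1,\dots,n\}$ is adjacent only to agent $j$. It has rate $\kappa/n$ and target $\mu_j=1/(n\lambda)$.
- The *common* type $0$ is adjacent to every agent. It has rate $\lambda_0=nb/s-1$ and target $\mu_0=\lambda_0/\lambda$.

Here $\lambda=\lambda_0+\kappa>1$. So all targets lie in $(0,1)$, their sum is at least one, and $\underline\kappa=\kappa$. All limits below are as $n\to\infty$.

**Lemma 4.** *In Example 1, $s^*=s$ and $\mathrm{OPT}\to s$. The unique LP optimum is $x_{jj}=s/n$ and $x_{j0}=b-s/n$ for $1\le j\le n$.*

*Proof.* Adding the group constraints gives $s^*\cdot nb/s\le nb$, so $s^*\le s$. Equality forces every group and capacity constraint to be tight. This determines the stated solution, which is feasible because $s\le\kappa\le1$.

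A clairvoyant policy can serve one requester of each rare type that appears, and then give the remaining capacity to the common type. Each rare type attains the ratio $n(1-e^{-\kappa/n})\to\kappa\ge s$.

Let $R$ be the number of rare requesters served, so $\mathbb E[R]\le1$, and let $A_0$ count the common arrivals. Since $\lambda_0\ge nb-1$, the number of common requesters served is

$$\min(A_0,\,nb-R)\ \ge\ nb-1-R-|A_0-\lambda_0|.$$

The common type therefore attains a ratio of at least $(nb-2-\sqrt{\lambda_0})/\lambda_0\to s$. Together with Lemma 2, this gives $\mathrm{OPT}\to s$. ∎

**Lemma 5.** *In Example 1, the limit superior of $\mathrm{ASR}/\mathrm{OPT}$ is at most $g(1,b)$ for SAMP and at most $\kappa\,g(s,b)$ for SAMP-S.*

*Proof.* Under SAMP every load equals $b$, so the equality in (4) gives $\mathrm{ASR}=s\,g(1,b)$. Under SAMP-S, $y_{jj}=\kappa/n$ and $y_j=b/s-(1-\kappa)/n$. By the equality in (5) and the continuity of $f$ in its first argument, a rare type attains the ratio $\kappa f(y_j,b)\to\kappa s\,g(s,b)$. Now apply Lemma 4. ∎

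The original proof of the $\sqrt3-1$ bound first reduces, informally, to policies that start serving the common type at a fixed time. Counting the unused capacity handles every policy directly.

We use the compensation formula (Brémaud 1981). If $U(t)$ is bounded and predictable, its sum over the arrival times in $[0,1]$ of a rate-$r$ Poisson process has mean $r\int_0^1\mathbb E[U(t)]\,dt$. Predictability is with respect to the history of all arrivals and of the policy's random choices.

**Lemma 6.** *In Example 1 with $b=s=\kappa=1$, every online policy has $\mathrm{ASR}\le\sqrt{3+1/n}-1$.*

*Proof.* Let $\alpha$ be the policy's ASR. Here $\lambda\mu_j=\lambda_j$ for all $j$, so $\alpha\in[0,1]$. Let $U_j(t)$ indicate that agent $j$ is unused just before time $t$.

In expectation, the policy serves at least $\alpha(n-1)$ common requesters, and only $(1-t)(n-1)$ arrive during $[t,1]$. Hence

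$$\sum_{j=1}^n\mathbb E[U_j(t)]\le n-(n-1)\max(\alpha-1+t,\,0).$$

A requester of rare type $j$ arriving at time $t$ can be served only if $U_j(t)=1$. Each rare type receives at least $\alpha/n$ in expectation, so the compensation formula gives

$$\alpha\le\sum_{j=1}^n\mathbb E[X_{jj}]\le\frac1n\int_0^1\sum_{j=1}^n\mathbb E[U_j(t)]\,dt\le1-\Big(1-\frac1n\Big)\frac{\alpha^2}{2}.$$

Since $\alpha\le1$, this implies $(1+\alpha)^2\le3+1/n$. ∎

Lemma 5 proves the tightness statement of Theorem 3. Lemmas 4 and 6 prove the bound $\sqrt3-1$.
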